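# The convex hull of a binarized neuron: A short proof by splitting points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lyu and Huchette described by explicit inequalities the convex hull of a sign-activated neuron over a box. Their proof projects a disjunctive extended formulation by repeated Fourier–Motzkin elimination. We give a short proof from the definition of convexity. When a point is written as a combination of two endpoints, one for each output value, the slack of each inequality becomes the slack of an original constraint at one endpoint, suitably weighted, plus nonnegative terms. This proves validity. One choice of endpoints makes those terms vanish for a member of each family, which proves completeness. The argument covers arbitrary real weights, biases and boxes, and treats no degenerate case separately.

**Keywords:** Binarized Neural Networks · Convex Hull · Mixed-integer Programming.

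## 1 Introduction

Binarized neural networks save memory and computation by restricting activations to $\{-1,+1\}$ [8]. Their robustness can be checked with mixed-integer programming (MIP) by modeling each neuron and joining the models [9–11]. The best relaxation available for one neuron is the convex hull of its input–output pairs. The main theorem of Lyu and Huchette [11, Theorem 1] gives this hull when the input ranges over a box.

Han and Gómez [5] obtained similar results at about the same time, and Kim and Luedtke [10] extended the latter to nonzero biases, for binary inputs and weights in $\{-1,0,+1\}$. The proofs in [10, 11] both start from the extended formulation of Balas [3] and remove its auxiliary variables. Anderson et al. had earlier treated the ReLU neuron by projection [2] and by duality [1]. Inequalities indexed by subsets of the inputs also appear in work on on/off constraints and unions of monotone convex sets [4, 6, 7, 12]. Section 3.3 compares our proof with these approaches.

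### 1.1 Contribution

The theorem is due to Lyu and Huchette. This note contributes the following.

- **A self-contained proof of the full theorem.** Both inclusions are read from one expression for the slacks. We use no theorem on extended formulations, no elimination, no induction and no duality. The hypothesis $b^1\ge b^2$ of [11] is not needed, and the box may be degenerate.
- **Certificates from the same construction.** In linear time, the proof produces either a most violated inequality or a convex combination that certifies membership in the hull.

## 2 The formulation for a single neuron

Let $D=[L,U]\subset\mathbb R^n$ with $L\le U$, and let $w\in\mathbb R^n$ and $b^1,b^2\in\mathbb R$. The neuron may output $-1$ on $P^1$ and $+1$ on $P^2$, where

$$P^1=\{x\in D: w\cdot x+b^1\le 0\},\qquad P^2=\{x\in D: w\cdot x+b^2\ge 0\}.$$

The set to be described is

$$H=\operatorname{Conv}\big((P^1\times\{-1\})\cup(P^2\times\{+1\})\big).$$

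We keep the notation of [11]. The set of indices at which a vector $v$ is nonzero is $\operatorname{supp}(v)$, and sums over $i\notin I$ run over $\{1,\dots,n\}\setminus I$. Put $(\breve L_i,\breve U_i)=(L_i,U_i)$ if $w_i\ge0$, and $(\breve L_i,\breve U_i)=(U_i,L_i)$ otherwise. Thus $w_i\breve L_i\le w_it\le w_i\breve U_i$ for every $t\in[L_i,U_i]$. The *slack* of an inequality $A\ge B$ is $A-B$.

**Theorem 1 (Lyu and Huchette).** *A point $(x,y)$ belongs to $H$ if and only if it lies in $D\times[-1,+1]$ and, for every $I\subseteq\operatorname{supp}(w)$,*

$$\sum_{i\in I}w_ix_i+\sum_{i\notin I}w_i\breve U_i+b^2\ \ge\ \frac12\Big(\sum_{i\in I}w_i\breve L_i+\sum_{i\notin I}w_i\breve U_i+b^2\Big)(1-y),\tag{1a}$$

$$\sum_{i\in I}w_i(\breve U_i-x_i)\ \ge\ \frac12\Big(\sum_{i\in I}w_i\breve U_i+\sum_{i\notin I}w_i\breve L_i+b^1\Big)(1-y).\tag{1b}$$

*Proof.* Since $H\subseteq D\times[-1,+1]$, fix $(x,y)$ in the latter set, and put $\lambda=\frac{1-y}2$ and $\mu=\frac{1+y}2$. Call a pair $p,q\in D$ a *split* if $x=\lambda p+\mu q$, that is, if $(x,y)=\lambda(p,-1)+\mu(q,+1)$. The sets $P^1$ and $P^2$ are convex, so grouping the terms of a convex combination by their last coordinate shows that $(x,y)\in H$ exactly when some split satisfies

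$$\mu(w\cdot q+b^2)\ge0\qquad\text{and}\qquad\lambda(-w\cdot p-b^1)\ge0.\tag{2}$$

(An endpoint of weight zero may be any point of $D$, so this covers $y=\pm1$ and empty $P^1$ or $P^2$.)

For any split, the numbers $\alpha_i=w_i(p_i-\breve L_i)$ and $\beta_i=w_i(\breve U_i-q_i)$ are nonnegative. Each slack in (1) is affine in $(x,y)$, so it equals $\lambda$ times its value at $(p,-1)$ plus $\mu$ times its value at $(q,+1)$. The slacks of (1a) and (1b) are therefore

$$\lambda\sum_{i\in I}\alpha_i+\mu\Big(w\cdot q+b^2+\sum_{i\notin I}\beta_i\Big),\tag{3a}$$

$$\lambda\Big(-w\cdot p-b^1+\sum_{i\notin I}\alpha_i\Big)+\mu\sum_{i\in I}\beta_i.\tag{3b}$$

Hence (2) implies (1).

Conversely, suppose that (1) holds. For each $i$, move $(p_i,q_i)$ along the two segments

$$(\breve L_i,\breve L_i)\ \longrightarrow\ (\breve L_i,\breve U_i)\ \longrightarrow\ (\breve U_i,\breve U_i).\tag{4}$$

The value $\lambda p_i+\mu q_i$ passes continuously from $\breve L_i$ to $\breve U_i$, so we can stop where it equals $x_i$. This gives a split with $\alpha_i=0$ or $\beta_i=0$ for every $i$. Take $I=\operatorname{supp}(\beta)$ in (3a) and $I=\operatorname{supp}(\alpha)$ in (3b); both sets lie in $\operatorname{supp}(w)$. All four sums vanish, and the nonnegativity of these two slacks is (2). □

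A MIP formulation is called *ideal* when its integer variables take integer values at every extreme point of its linear relaxation. As in [11], the hull yields such a formulation.

**Corollary 1.** *The constraints (1), $x\in D$, $y=2z-1$ and $z\in\{0,1\}$ form an ideal formulation of $(P^1\times\{-1\})\cup(P^2\times\{+1\})$.*

*Proof.* By Theorem 1, the relaxation is a copy of $H$ with the extra coordinate $z=(1+y)/2$. By (2), the slices of $H$ at $y=-1$ and $y=+1$ are $P^1$ and $P^2$, so the formulation is valid. An extreme point of the convex hull of a set belongs to that set, so every extreme point has $z\in\{0,1\}$. □

## 3 Analysis of the proof

### 3.1 Separation

Call a split obtained from (4) *extreme*. It can be computed in $O(n)$ arithmetic operations. For each $i$, comparing $x_i$ with the corner value $c_i=\lambda\breve L_i+\mu\breve U_i$ selects a segment, and one linear equation locates a point on it.

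**Proposition 1.** *Let $p,q$ be an extreme split of $(x,y)\in D\times[-1,+1]$.*

1. *The least slack in (1a) is $\mu(w\cdot q+b^2)$, attained at $I=\operatorname{supp}(\beta)$.*
2. *The least slack in (1b) is $-\lambda(w\cdot p+b^1)$, attained at $I=\operatorname{supp}(\alpha)$.*
3. *If both are nonnegative, then each endpoint of positive weight in $(x,y)=\lambda(p,-1)+\mu(q,+1)$ lies in $(P^1\times\{-1\})\cup(P^2\times\{+1\})$.*

*Proof.* The sums in (3) are nonnegative for every $I$ and vanish at the stated sets. The third statement is (2). □

For an extreme split we have $\lambda\alpha_i-\mu\beta_i=w_i(x_i-c_i)$ and $\alpha_i\beta_i=0$. When $-1<y<1$, it follows that

$$\operatorname{supp}(\beta)=\{i:w_i(x_i-c_i)<0\},\qquad\operatorname{supp}(\alpha)=\{i:w_i(x_i-c_i)>0\}.$$

These are the sets in the separation rule of [11, Proposition 3].

### 3.2 An illustration

The next example shows both kinds of certificate.

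*Example 1.* Let $D=[-1,+1]^2$, $w=(1,1)$, $b^1=1$ and $b^2=0$. Consider $x=(t,-t)$ and $y=0$, where $0\le t\le1$. The extreme split is $p=(2t-1,-1)$, $q=(1,1-2t)$, and

$$w\cdot q+b^2=2-2t\ge0,\qquad w\cdot p+b^1=2t-1.$$

If $t\le\frac12$, then $p\in P^1$ and $q\in P^2$, so $(x,y)$ lies in $H$ as the midpoint of $(p,-1)$ and $(q,+1)$. If $t>\frac12$, then $\operatorname{supp}(\alpha)=\{1\}$. The corresponding inequality (1b) is $1-x_1\ge\frac12(1-y)$, and it is violated by $t-\frac12$.

### 3.3 Comparison with earlier proofs

**Projection.** The proof in [11] sets aside empty $P^1$ or $P^2$ and invokes the extended formulation for a union of polyhedra. It then eliminates $n$ auxiliary variables in turn, treating positive, zero and negative weights separately. The first elimination is displayed. Checking the later ones means tracking two families of inequalities that double with each nonzero weight.

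The proof in [10, Appendix A.3] covers binary inputs and ternary weights. Leaving aside its treatment of integrality, which Theorem 1 does not require, it too invokes Balas's formulation and reduces it through a chain of equivalent systems. Our comparison with [10] concerns this outline, and our account of [5] relies on its abstract and on [10].

Our proof has no system to project. Condition (2) is the elementary convexity fact behind Balas's formulation, but we never characterize the set of splits that satisfy it. We evaluate the given inequalities at two endpoints and exhibit one split. We also keep $p$ and $q$ in $D$, where the extended formulation uses $\lambda p$ and $\mu q$. Thus neither (3) nor (4) involves division by $\lambda$, $\mu$ or $w_i$, which is why they need no case distinctions.

**Monotone disjunctions.** Hijazi et al. [6] and Bonami et al. [4] give ideal formulations for two oppositely monotone convex sets within boxes; see [12, Theorem 4] for a statement. Vielma [12] generalizes these results using gauge and support functions. They reach further than Theorem 1. A derivation from them must, however, include their proofs and then specialize them by reflecting axes, computing the bounds and gauges, and treating empty sets. None of these results is used here.

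**Origin of the ideas.** The split (4) works because lowering $w_ip_i$ and raising $w_iq_i$ helps both constraints at once. This is the monotonicity exploited in [4, 6, 7, 12], and positive parts analogous to $\lambda\alpha_i$ and $\mu\beta_i$ appear in [12, Proposition 3]. In each coordinate, the split is the classical comonotone (Fréchet–Hoeffding) coupling of two two-valued random variables, or equivalently the northwest-corner solution of a $2\times2$ transportation problem. Transportation problems are used for neuron formulations in [1]. What we add is the pairing of this split with the identities (3), which settles both inclusions together.
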